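\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\CC}{\mathtt{CC}}
\DeclareMathOperator{\pa}{pa}

\title{A Short Proof of the Universal Lower Bound\\ for Learning Causal DAGs via Counting Parents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational data identify a causal directed acyclic graph (DAG) only up to Markov equivalence, and interventions are needed to orient the remaining edges. \citet{squires2020} proved a \emph{universal} lower bound for this task: every DAG requires at least $\sum_G \lfloor \omega(G)/2 \rfloor$ single-node interventions, where $G$ ranges over the chain components of its essential graph and $\omega$ is the clique number. Their proof decomposes the DAG along a directed clique tree. A later proof by \citet{porwal2022} constructs a special topological order. We give a proof that only counts parents in an arbitrary topological order. Within a chain component, the first vertex with at least $k$ parents and its last parent form an edge that cannot be oriented without intervening on one of them, and these edges are disjoint for odd $k$. The only result we use without proof is the graphical criterion for Markov equivalence. The same method also yields the sharper bound of Porwal et al.
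\end{abstract}

\section{Introduction}

Causal DAGs describe how a system responds when some of its variables are manipulated. Even without latent variables, several DAGs may explain the same observations, and telling them apart requires experiments. Since experiments are costly, a basic question of intervention design is how many of them are unavoidable.

\citet[Theorem 2]{squires2020} gave an answer that holds for every DAG in a Markov equivalence class: each chain component $G$ of the essential graph costs at least $\lfloor \omega(G)/2 \rfloor$ single-node interventions. This is easy when a largest clique comes first in the causal order. The difficulty is that the clique may lie downstream, where interventions on other vertices can orient many of its edges. In this work we reprove the theorem in full generality, without tracking which edges an intervention orients.

\textbf{Universal lower bound.} Order a DAG without v-structures topologically, and let $1 \le k < \omega$. Let $v$ be the first vertex with at least $k$ parents, and let $u$ be its last parent. Every other parent of $v$ is a parent of $u$, and $u$ has fewer than $k$ parents. Hence $u$ has exactly $k-1$ parents, and $v$ has those same parents together with $u$. Such an edge can be reversed unnoticed unless we intervene on $u$ or $v$. Taking $k = 1, 3, 5, \ldots$ gives $\lfloor \omega/2 \rfloor$ edges, which are disjoint because their endpoints all have different numbers of parents. Doing this in every chain component proves the bound (Theorem~\ref{thm:main}).

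\textbf{A sharper bound.} If we ask for the first vertex whose parents include a given \emph{set}, the same choice of edge proves the bound of \citet{porwal2022}, which involves the number of maximal cliques (Theorem~\ref{thm:pss}).

\section{Preliminaries}

All graphs are finite. We write $\pa_D(v)$ for the set of vertices $u$ with $u \to v$ in $D$, and $D[S]$ for the subgraph induced on $S$. A \emph{sink} is a vertex without children. The \emph{skeleton} of $D$ is obtained by forgetting directions. A \emph{v-structure} is a configuration $a \to b \leftarrow c$ in which $a$ and $c$ are distinct and nonadjacent. We call a DAG \emph{moral} if it has no v-structures; it need not be connected. The size of a largest clique of an undirected graph $G$ is $\omega(G)$.

\textbf{DAGs and ($\cI$-)Markov equivalence.} We identify a set of single-node interventions with its set of targets $\cI \subseteq V(D)$. Interventions are noiseless, and observational data are always available. The DAGs that these data cannot distinguish from $D$ form the \emph{$\cI$-Markov equivalence class} $[D]_\cI$. We write $[D] = [D]_\emptyset$ and call its members \emph{equivalent} to $D$. The following standard description may be taken as the definition.

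\begin{fact}[\citealp{verma1990,hauser2012,yang2018}]\label{fact:equiv}
A DAG belongs to $[D]_\cI$ if and only if it has the same skeleton and v-structures as $D$, and agrees with $D$ on every edge with an endpoint in $\cI$.
\end{fact}

\textbf{Structure of essential graphs.} The \emph{essential graph} $\cE(D)$ has the skeleton of $D$. An edge is directed in $\cE(D)$ if all members of $[D]$ give it that direction, and is undirected otherwise. In particular, the edges of v-structures are directed. Deleting the directed edges leaves an undirected graph, whose connected components are the \emph{chain components}, denoted $\CC(\cE(D))$. One classical property lets us pass from moral DAGs to general DAGs.

\begin{lemma}[\citealp{meek1995,andersson1997}]\label{lem:meek}
If $a \to b - c$ in $\cE(D)$, then $a \to c$ in $\cE(D)$.
\end{lemma}

\textbf{Verifying intervention sets.} We use the terminology of \citet{squires2020}.

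\begin{defn}
A set $\cI \subseteq V(D)$ is a \emph{verifying intervention set (VIS)} for $D$ if it orients $D$ completely, that is, if $[D]_\cI = \{D\}$. The smallest size of a VIS is denoted $m(D)$.
\end{defn}

Any single-node policy that identifies $D$, adaptive or not, has intervened on a VIS when it stops. It therefore uses at least $m(D)$ interventions.

\section{Universal lower bound by counting parents}\label{sec:main}

In this section we bound $m(D)$ by finding disjoint edges that every VIS must meet. All proofs are in the Appendix. The argument itself is Appendix~\ref{app:main}, while Appendices~\ref{app:meek} and~\ref{app:covered} reprove the two classical lemmas for completeness. We first recall the relevant kind of edge.

\begin{defn}[\citealp{chickering1995}]
An edge $u \to v$ of a DAG $D$ is \emph{covered} if $\pa_D(v) = \pa_D(u) \cup \{u\}$.
\end{defn}

\begin{lemma}[\citealp{chickering1995,choo2022}]\label{lem:covered}
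Every VIS for $D$ contains an endpoint of every covered edge of $D$.
\end{lemma}

It is not enough to look for covered edges inside a largest clique. For example, consider the following moral DAG:
\[
\begin{array}{c|cccccc}
v & 1 & 2 & 3 & 4 & 5 & 6 \\ \hline
\pa(v) & \emptyset & \{1\} & \{1,2\} & \{2,3\} & \{3,4\} & \{3,4,5\}
\end{array}
\]
Its largest clique $\{3,4,5,6\}$ contains just one covered edge, $5 \to 6$. However, the number of parents reaches a new maximum at the vertices $2$, $3$ and $6$, and each of them receives a covered edge: $1 \to 2$, $2 \to 3$ and $5 \to 6$. This happens in every moral DAG.

\begin{lemma}\label{lem:count}
Let $H$ be a moral DAG with skeleton $G$. For every integer $k$ with $1 \le k < \omega(G)$, there is a covered edge $u \to v$ of $H$ with $|\pa_H(u)| = k-1$ and $|\pa_H(v)| = k$. Consequently, $H$ has $\lfloor \omega(G)/2 \rfloor$ vertex-disjoint covered edges.
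\end{lemma}

By Lemma~\ref{lem:meek}, all vertices of a chain component have the same parents outside it. An edge that is covered within the component is thus covered in the whole DAG, and we obtain the main theorem.

\begin{thm}[\citealp{squires2020}]\label{thm:main}
Every DAG $D$ satisfies
\[
m(D) \;\ge\; \sum_{G \in \CC(\cE(D))} \left\lfloor \frac{\omega(G)}{2} \right\rfloor .
\]
\end{thm}

\section{A sharper bound from the same choice of edge}

Lemma~\ref{lem:count} finds one covered edge for each size of a parent set. We can find more by looking at the sets themselves. In a moral DAG, $\pa(u) \cup \{u\}$ is a clique. Unless this clique is maximal, some vertex has all of its members as parents, and the first such vertex receives a covered edge from $u$. Each vertex lies on at most two of the edges found in this way, which gives the following bound.

\begin{thm}[\citealp{porwal2022}]\label{thm:pss}
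Let $r(G)$ denote the number of maximal cliques of $G$. Every DAG $D$ satisfies
\[
m(D) \;\ge\; \sum_{G \in \CC(\cE(D))} \left\lceil \frac{|V(G)| - r(G)}{2} \right\rceil .
\]
\end{thm}

\section{Related Work}

Lower bounds in terms of cliques are of two kinds. Worst-case bounds \citep{hauser2014,shanmugam2015} concern the hardest DAG in an equivalence class, while universal bounds hold for each of its members. We review the second kind.

\citet{squires2020} introduced universal bounds and proved Theorem~\ref{thm:main}. They orient a clique tree, chosen by a variant of Kruskal's algorithm, and contract its bidirected edges. They then use Meek's rules to split the orientation problem into \emph{residuals}, and finish by induction along a path of the contracted tree. None of these steps is needed here.

The simplest earlier proof that we know is that of \citet{porwal2022}, who prove Theorem~\ref{thm:pss} and show that it implies Theorem~\ref{thm:main}. Their main step is the existence of a \emph{clique-block shared-parents} ordering. They obtain an initial order using ideas from maximum cardinality search, and repair it by an extremal rearrangement argument. They then apply the characterization of interventional essential graphs to consecutive vertices in a block. These pairs are covered edges, so the obstruction is the same as ours. The saving lies in finding the edges: Lemma~\ref{lem:count} replaces the construction of the ordering by one chain of inequalities.

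\citet{choo2022} showed that the VISes are exactly the vertex covers of the covered edges. Lemma~\ref{lem:covered} is the easy direction of their result. The characterization does not itself say why a large clique forces a large vertex cover, and their strengthened clique bound builds on the theorem of Squires et al. They also observe that the last vertex of a maximal clique is never the tail of a covered edge. Appendix~\ref{app:pss} rests on the converse for moral DAGs.

Two ingredients of our argument are older. \citet[Lemma 2]{chickering1995} finds a covered edge by taking the first possible head and then its last possible tail, among the edges on which two equivalent DAGs disagree. The inclusion~\eqref{eq:last} below is a standard property of elimination trees of chordal graphs, where it is also used, together with degree counts, to recognize maximal cliques \citep[see][]{vandenberghe2015}. Our contribution is to apply Chickering's selection rule to a threshold on the number of parents, so that a single count shows both that the edges are covered and that they are disjoint.

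\section{Discussion}

We showed that the universal lower bound follows from counting parents. The largest clique enters only once, to supply a vertex with at least $\omega - 1$ parents. Along a topological order of a moral DAG, the maximum number of parents seen so far rises by one at a time, and each rise produces a covered edge. This explains why the position of the clique does not matter.

We have not reproved the policy guarantee of \citet{squires2020}, and we have bypassed their residual decomposition. We note that the latter depends on the choice of clique tree. Take the DAG with $\pa(1) = \emptyset$, $\pa(2) = \pa(5) = \{1\}$, $\pa(3) = \{1,2\}$ and $\pa(4) = \{1,3\}$. In their terminology, the tree $\{1,2,3\} \to \{1,3,4\} \leftrightarrow \{1,5\}$ has residuals on $\{1,2,3\}$ and $\{4,5\}$, the second without edges. Intervening on $2$ orients both residuals but misses the covered edge $1 \to 5$. This affects only the sufficiency direction of their decomposition, which their lower bound does not use.

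\appendix

\section{Proof of Lemma~\ref{lem:meek}}\label{app:meek}

We derive this classical lemma directly from Fact~\ref{fact:equiv}, so that no structure theory of essential graphs is assumed. We begin with a proposition.

\begin{prop}\label{prop:swap}
Let $D_1$ and $D_2$ be equivalent DAGs with $b \to c$ in $D_1$ and $c \to b$ in $D_2$. Then some DAG $D_3$ equivalent to them has $\pa_{D_3}(b) \subseteq \pa_{D_2}(c)$.
\end{prop}

\begin{proof}
We use induction on the number of vertices. Suppose that some $s \notin \{b,c\}$ is a sink of $D_i$, where $i \in \{1,2\}$. Apply the induction hypothesis to the equivalent DAGs $D_1 - s$ and $D_2 - s$, and put $s$ back with all of its edges pointing into it. This gives a DAG with the skeleton and v-structures of $D_i$, and adds no parent to $b$.

Otherwise, since every DAG has a sink, $c$ is a sink of $D_1$ and $b$ is a sink of $D_2$. Every neighbor $x \ne b$ of $c$ is adjacent to $b$, or else $x \to c \leftarrow b$ would be a v-structure of $D_1$ but not of $D_2$. By symmetry, $b$ and $c$ have the same set $N$ of neighbors outside $\{b,c\}$. Looking at $D_1$, the v-structures containing $c$ are exactly $x \to c \leftarrow y$ for the nonadjacent pairs $x,y \in N$. Looking at $D_2$, those containing $b$ are exactly $x \to b \leftarrow y$ for the same pairs. Exchanging the labels $b$ and $c$ therefore preserves the common skeleton and v-structures. This exchange turns $D_2$ into the required $D_3$.
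\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:meek}]
Every member of $[D]$ contains $a \to b$, and both directions of the edge $b - c$ occur in $[D]$. For any member $D_2$ with $c \to b$, Proposition~\ref{prop:swap} gives $a \in \pa_{D_3}(b) \subseteq \pa_{D_2}(c)$. In particular, $a$ and $c$ are adjacent. Every other member contains $a \to b \to c$, and hence $a \to c$ by acyclicity.
\end{proof}

\section{Proof of Lemma~\ref{lem:covered}}\label{app:covered}

\begin{proof}
We follow \citet[Lemma 1]{chickering1995}. Let $D'$ be obtained from $D$ by reversing a covered edge $u \to v$. A directed cycle in $D'$ would give a path $u \to \cdots \to w \to v$ in $D$ with $w \ne u$. But then $w \in \pa_D(u)$, and $D$ would have a cycle. A v-structure present in only one of $D$ and $D'$ would consist of the reversed edge and a third vertex that is a parent of one endpoint and not adjacent to the other. There is no such vertex, because the edge is covered. So if $u,v \notin \cI$, then $D' \in [D]_\cI$ by Fact~\ref{fact:equiv}, and $\cI$ is not a VIS.
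\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof for a moral DAG}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix any topological order of $H$. If $u$ is the last parent of a vertex $v$, then every other parent of $v$ precedes $u$, and is adjacent to $u$ because $H$ is moral. Thus
\begin{equation}\label{eq:last}
\pa_H(v) \subseteq \pa_H(u) \cup \{u\}.
\end{equation}
The last vertex of a largest clique has at least $\omega(G) - 1 \ge k$ parents. Let $v$ be the first vertex with at least $k$ parents, and let $u$ be its last parent. Since $u$ precedes $v$, it has at most $k-1$ parents, so
\[
k \;\le\; |\pa_H(v)| \;\le\; |\pa_H(u)| + 1 \;\le\; k .
\]
Equality holds throughout, and hence also in~\eqref{eq:last}. So $u \to v$ is the required covered edge.

Take one such edge for each of the $\lfloor \omega(G)/2 \rfloor$ odd values of $k$. Their endpoints have $0$ and $1$ parents, then $2$ and $3$ parents, and so on, so the edges are vertex-disjoint.
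\end{proof}

\subsection{Proof for a general DAG}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G \in \CC(\cE(D))$ and $H = D[V(G)]$. Applying Lemma~\ref{lem:meek} along the edges of $G$ shows that all vertices of $G$ have the same set $Q$ of parents in $\cE(D)$. No vertex is its own parent, so $Q$ is disjoint from $V(G)$. Every edge of $H$ is therefore undirected in $\cE(D)$, so $H$ is moral and has skeleton $G$. Moreover, $\pa_D(v) = Q \cup \pa_H(v)$ for all $v \in V(G)$, so every covered edge of $H$ is covered in $D$.

By Lemmas~\ref{lem:covered} and~\ref{lem:count}, every VIS for $D$ contains at least $\lfloor \omega(G)/2 \rfloor$ vertices of $G$. The chain components are disjoint, and summing over them proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:pss}}\label{app:pss}

\begin{proof}
Let $G$ and $H$ be as in Appendix~\ref{app:general}, and fix a topological order of $H$. Since $H$ is moral, $F(u) = \pa_H(u) \cup \{u\}$ is a clique with last vertex $u$. These cliques are distinct, so at least $|V(G)| - r(G)$ of them are not maximal.

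Suppose that $F(u)$ is not maximal. A vertex that extends it is adjacent to $u$ without being a parent of $u$. Such a vertex comes after $u$, so all members of $F(u)$ are its parents. Let $v$ be the first vertex with $F(u) \subseteq \pa_H(v)$, and let $w$ be its last parent. By~\eqref{eq:last},
\[
F(u) \subseteq \pa_H(v) \subseteq F(w).
\]
If $w \ne u$, then $w$ comes after $u$, so $w \notin F(u)$ and $F(u) \subseteq \pa_H(w)$. This contradicts the choice of $v$. Hence $w = u$, and $u \to v$ is covered in $H$, and so in $D$.

We have found at least $|V(G)| - r(G)$ covered edges with distinct tails. Their heads are also distinct, since each tail is the last parent of its head. A vertex thus meets at most two of these edges. By Lemma~\ref{lem:covered}, every VIS contains at least $\lceil (|V(G)| - r(G))/2 \rceil$ vertices of $G$, and we sum over the chain components.
\end{proof}

\end{document}
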